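# The Initialization Threshold for the Gradient Flow of In-Context Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient flow that trains all weight blocks of a linear attention layer on in-context linear regression with isotropic inputs of large dimension $d$. For independent $\mathcal N(0,\sigma^2)$ initial weights, the outcome changes at $\sigma=d^{-1/4}$, up to logarithmic factors. Below this scale, and in particular for Xavier and He initialization, the flow converges to a global minimizer with high probability, for every context length $N\ge d$. Above it, for long contexts, the flow is trapped with high probability at a loss of order at least $N^{-1/2}$, while the optimal loss has order $N^{-1}$.

## 1. Introduction

In-context learning (ICL) is the ability of a trained model to infer a new task from the examples in its prompt. Its basic theoretical model is one linear attention layer trained on random linear regression tasks [2, 3, 4]. The best such layer performs one step of gradient descent on the prompt [2, 5, 6]. This explains what training produces only if training finds that optimum.

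The layer has four effective weight blocks $U,z,Z,v$. Zhang, Frei and Bartlett [2] proved convergence from a balanced initialization with $z=Z=0$, and left other random initializations open. Lu, Lu and Nowicki [1] derived the equations for all four blocks, and described their phase portraits when $z=Z=0$ and when $d=1$.

### 1.1. Our Goals

We want to know where the full system goes in high dimension when every weight is drawn independently at a common scale $\sigma$. In both cases analyzed in [1], all attractors are global minimizers, which suggests that $\sigma$ does not affect the final loss. We show that it does, and we locate the transition.

### 1.2. Our Contributions

The inputs are isotropic and $d$ is large throughout.

1. Theorem 4.1 gives an explicit region, defined by two norms, in which almost every initial point converges to a global minimizer. It holds for every $N\ge d$ and requires no zero blocks, balancedness or independence. By Corollary 4.2, Gaussian initialization succeeds with probability at least $1-e^{-cd}$ if
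$$\sigma\le c\,(d\log d)^{-1/4}.$$
This range contains the standard scale $\sigma\asymp d^{-1/2}$ of [13, 14], so it answers the question of [2] in this setting.

2. Theorem 5.1 shows that the exponent $1/4$ is exact. If
$$\sigma\ge d^{-1/4}(\log d)^7$$
and $N$ is sufficiently large, then with probability $1-o(1)$ the flow ends behind a loss barrier that separates it from every global minimizer.

Informally, the exponent arises as follows. Let $\rho=d\sigma^2\ge1$. The invariant of the flow makes the final value of $v^2$ of order $1/\rho$. The barrier is the cone $|z|^2=dv^2$, so trapping requires $|z|^2\gtrsim d/\rho$. The main descent lasts a time of about $\rho$, and $|z|^2$ grows at a bounded rate during it. Thus the outcome changes at $\rho^2\approx d$.

A trajectory may also spend arbitrarily long near saddles. Both proofs handle this by measuring motion against the decrease of the loss instead of time.

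### 1.3. Previous Works

The global minimizers were identified in [2, 5, 6]. The dynamical analyses in [2, 7, 8, 9] use the invariant subspace $z=Z=0$ or its analogue. They cover features that we do not, including general covariances, several heads and softmax attention. Bai and Huang [10] keep $Z$ but freeze the value matrix, which makes the flow linear. Global convergence for softmax attention is obtained in [11] by preconditioning. Dependence on initialization is shown in [12] for a low-dimensional model with Markov data. We know of no earlier result that proves convergence of the full system from independent weights of standard size, or that locates the scale at which it fails.

The closest work is [1]. Our invariant and our identities for squared norms extend those of its Section 5. The invariant is an instance of the balancedness law of [15]. Bounding the length of a trajectory by a gradient inequality is the method of Łojasiewicz [16]. Here we need such inequalities with explicit dependence on $d$.

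### 1.4. Organization of the Paper

Section 2 fixes the model, and Section 3 describes the structure of the loss. Sections 4 and 5 treat the two sides of the threshold. Section 6 concludes, and the Appendix contains the moment calculation.

## 2. Preliminaries and Notations

Let $x_1,\dots,x_N,x_q,w$ be independent $\mathcal N(0,I_d)$ vectors, with $N\ge d$. The label of $x_i$ is $w\cdot x_i$. Put $S=N^{-1}\sum_i x_ix_i^\top$. The value weights are $p=(z,v)\in\mathbb R^d\times\mathbb R$, and the key-query weights are $M=\binom{U}{Z^\top}\in\mathbb R^{(d+1)\times d}$. As in [1, 2], the prediction and the loss are

$$\hat y=(z+vw)^\top S(U+wZ^\top)x_q+\tfrac1N(z\cdot x_q)\,x_q^\top Ux_q,\qquad L=\tfrac12\mathbb E(\hat y-w\cdot x_q)^2. \tag{1}$$

The gradient flow is $(\dot p,\dot M)=-\nabla L$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\hat z=z/|z|$ for a nonzero vector $z$. The constants $c,C>0$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. The dimension $d$ exceeds a sufficiently large absolute constant, and $o(1)$ refers to $d\to\infty$.

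A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue. The gradient flow of a nonnegative polynomial exists for all $t\ge0$. We use two standard facts about it.

- Every bounded trajectory converges to a critical point [16].
- The initial points whose trajectories converge to strict saddles form a Lebesgue null set. This is the center-stable manifold argument of [17], applied to the time-one map.

## 3. Structure of the Loss Function

### 3.1. A Normal Form

Put $\gamma=1+(d+1)/N\le3$ and $L_*=\frac d2(1-1/\gamma)$. In all proofs we multiply the weights by $\sqrt\gamma$ and keep their names. The flow then becomes the gradient flow of $E=\gamma(L-L_*)$. Define

$$G=\tfrac d2-E,\qquad A=vU+zZ^\top,\qquad R=I-vU,\qquad T=\operatorname{Tr}U,\qquad y=|z||Z|,$$

$$\eta=vZ,\qquad \Omega=N^{-1/2}|z|U,\qquad k=Tz+(U+U^\top)z,$$

$$n=U^\top z+(d+\gamma+2/N)\eta+k/N,\qquad \psi=(n,\Omega,\eta).$$

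Since $N\ge d$, we have $|k|/N\le3\|\Omega\|$, and hence $|U^\top z+d\eta|\lesssim|\psi|$.

**Lemma 3.1.** *We have*

$$E=\tfrac12\|I-A\|^2+Q=\tfrac12\|R\|^2-z\cdot Z+\tfrac12y^2+J, \tag{2}$$

*where $Q$ and $J$ are quadratic forms in $(z\otimes U,\eta)$ satisfying*

$$Q\gtrsim|\psi|^2+d|\eta|^2,\qquad J\ge c|\psi|^2-C|\eta|^2. \tag{3}$$

*For fixed $z$, the difference $J-|n|^2/(2\gamma)$ is a quadratic form in $(\Omega,\eta)$ of norm at most $C$. As $N\to\infty$, the coefficients of $E$ converge, and in the limit $J=\frac12|n|^2-\frac12|\eta|^2$.*

The proof is in the Appendix. We call the limiting system $N=\infty$. For any directional derivative $\partial$ that keeps $z$ fixed, the lemma gives

$$\partial J=\gamma^{-1}n\cdot\partial n+O\big(|\psi|(\|\partial\Omega\|+|\partial\eta|)\big). \tag{4}$$

### 3.2. Invariant Manifolds and Saddle Points

**Lemma 3.2.** *The quantity $\kappa=|p|^2-\|M\|^2$ is conserved, and $\frac{d}{dt}|p|^2\le2G$. For finite $N$, every trajectory converges, and the global minimizers are the points with $z=Z=0$ and $vU=I$.*

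*Proof.* The function $E$ is invariant under the scaling $(p,M)\mapsto(\alpha p,M/\alpha)$. Differentiating at $\alpha=1$ gives $\dot\kappa=0$. Since $G=\operatorname{Tr}A-\frac12\|A\|^2-Q$, homogeneity in $p$ gives $\frac d{dt}|p|^2=2G-\|A\|^2-2Q$.

Along a trajectory, (2) and (3) bound $\eta$ and $\Omega$, and then $vU$ and $y$. For finite $N$ this bounds $|p|\|M\|$. Since $\kappa$ is conserved, the trajectory is bounded and therefore converges.

Finally, $E=0$ requires $A=I$ and $\psi=0$. As $zZ^\top\ne I$, both $v$ and $U$ are nonzero, so $z=Z=0$ and $vU=I$. Conversely, $E$ vanishes at these points. ∎

In particular $\min L=L_*\le d(d+1)/(2N)$.

**Lemma 3.3.** *Let $d\le N\le\infty$. A critical point is a strict saddle if $p=0$, or if $v=0$, $z\neq0$, $Z=z/|z|^2$ and $\psi=0$.*

*Proof.* At $p=0$ the Hessian has zero $MM$ block, while $\partial_v\nabla_UE=-I$. Hence it is indefinite.

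In the second case, scale so that $z=Z$ is a unit vector. Move $(v,U)$ in the direction $(1,V)$, where $V=\alpha(I-zz^\top)-d\,zz^\top$. Then $V^\top z+dZ=0$, so $|\partial\psi|^2\lesssim1+\|V\|^2/N$. The second-order Taylor coefficient of $E$ is at most

$$-\alpha(d-1)+d+\tfrac12\|U\|^2+C(1+\|V\|^2/N).$$

For finite $N$ we have $U=0$, and $\alpha=\sqrt d$ makes this negative. For $N=\infty$, take $\alpha$ large. ∎

For $d=1$, the points of the second kind are the attractors $(0,z,Z,0)$ of [1].

### 3.3. A Trapping Region

**Lemma 3.4.** *The open set $\mathcal T=\{E<1/3,\ dv^2<|z|^2\}$ is a union of connected components of $\{E<1/3\}$, and hence is forward invariant. On $\mathcal T$ we have $E\gtrsim d/\sqrt N$.*

*Proof.* Suppose $E<1/3$ and $dv^2\le|z|^2$. Then $z\ne0$ and $|A^\top\hat z|\ge1-\sqrt{2/3}$. Also

$$A^\top\hat z=\frac v{|z|}(U^\top z+d\eta)+\Big(1-\frac{dv^2}{|z|^2}\Big)|z|Z.$$

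The first term is $O(d^{-1/2})$ by (3). Thus $(1-dv^2/|z|^2)\,y\ge1/6$. So $\{E<1/3\}$ misses the cone $dv^2=|z|^2$, and $y\ge1/6$ on $\mathcal T$.

Let $\Pi$ be the projection onto $z^\perp$. Then $\|vU\|\ge\|\Pi A\|\ge\sqrt{d-1}-1$, and

$$E\gtrsim\|\Omega\|^2+d|\eta|^2\ge2\sqrt{d/N}\;y\,\|vU\|\gtrsim d/\sqrt N.\qquad∎$$

## 4. Analysis of the Flow Below the Threshold

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $d\le N<\infty$. For almost every initial point $(p_0,M_0)$ such that*

$$\rho\,\big(|p_0|^2+\rho\log d\big)\le c_0d,\qquad \rho:=1+\|M_0\|^2/d, \tag{5}$$

*the gradient flow of $L$ converges to a global minimizer.*

**Corollary 4.2.** *Let the initial weights be independent $\mathcal N(0,\sigma^2)$ variables, with $0<\sigma\le c(d\log d)^{-1/4}$. For every $N\ge d$, the flow converges to a global minimizer with probability at least $1-e^{-cd}$.*

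*Proof.* With that probability, $|p_0|^2\le4d\sigma^2$ and $\|M_0\|^2\le4d^2\sigma^2$. The left side of (5) is then $O((1+d^2\sigma^4)\log d)$. ∎

The theorem also covers, almost surely, independent uniform weights of order $d^{-1/2}$.

### 4.1. Gradient Inequalities

Write $g=|\nabla E|$, so that $\dot G=g^2$, and put $X=|z|^2+|Z|^2$. The next proposition shows that $z$ cannot grow unless the loss falls.

**Proposition 4.3.** *There are absolute constants $c_1\in(0,1)$ and $K\ge1$ with the following property. Let $N<\infty$ and $\rho\ge1$, and consider a point at which*

$$G\ge0,\qquad \sqrt d\le|z|^2\le c_1d/\rho,\qquad \|U\|^2\le v^2+2\rho d. \tag{6}$$

*Then $|Z|^2\le C_1\sqrt d$ for an absolute constant $C_1$, and:*

*(a) If $G\le K$, then $\frac d{dt}(|z|^2-|Z|^2)\le C|z|^2g^2$. If moreover $g=0$, then $v=0$ and $\psi=0$.*

*(b) If $G\ge K$ and $\dot X\ge0$, then*

$$1+\dot X\lesssim\Big(\frac\rho G+\frac{\sqrt d}{G^2}+\frac\rho{1+E}\Big)g^2.$$

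*Proof.* Since $E\le d/2$, (3) gives $|\eta|\lesssim1$ and $J\ge-C$. Then (2) gives $y^2\lesssim d$, so $|Z|^2\lesssim\sqrt d\le|z|^2$.

The derivatives of $|z|^2$ and $|Z|^2$ are therefore $O(|z|g)$. This proves (a) when $|z|g\ge1$, so in (a) we assume $|z|g<1$. In both parts we now have $\dot X\ge-C$. By homogeneity,

$$\dot X=4(z\cdot Z-y^2-J). \tag{7}$$

It follows that $y+|\psi|\lesssim1$ and $\dot X\lesssim1$. Consequently

$$E=\tfrac12\|R\|^2+O(1),\qquad G=vT-\tfrac12v^2\|U\|^2+O(1).$$

The derivative in $v$ gives $|T-v\|U\|^2|\lesssim g+d/|z|$. Hence, if $|v|\le1$,

$$G\lesssim1+g^2+\rho dv^2+d|v|/|z|. \tag{8}$$

To prove (b), it suffices to prove either $g^2\gtrsim(1+E)/\rho$ or

$$G\le C_2(1+\rho g^2+d^{1/4}g), \tag{9}$$

with $C_2\ge1$ independent of $K$, and then to take $K=2C_2$.

Put $s=dv^2/|z|^2$. A constant $K_1\ge1$ will be fixed in Case 2, and we set $c_1=1/(12K_1)$. Note that $v^2\le1/(12\rho)$ implies $\|vU\|\le\sqrt d/2$.

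**Case 1: $s\le K_1$.** Here $v^2\le1/(12\rho)$, so $\operatorname{Tr}R\ge d/2$. Differentiating (2) in the direction $\partial U=I$ and using (4), we get

$$d|v|\lesssim\sqrt d\,g+|z||\psi|. \tag{10}$$

Substitution in (8) proves (9).

For (a), note that $|R^\top\hat z|\le1+C|v||\psi|/|z|+sy\lesssim1$. If $n\neq0$, the direction $\partial U=\hat z\hat n^\top$ gives $|z||n|\lesssim g+|v|+|z||\psi|/\sqrt d$. Together with (10) and $|\eta|\lesssim|v|/|z|$, this yields

$$|n|+|\eta|\lesssim g+|\psi|/\sqrt d,\qquad d|\eta|\lesssim|z|g+|\psi|.$$

By homogeneity, (3) and (4),

$$\begin{aligned}\tfrac d{dt}(|z|^2-|Z|^2)&=-4J+4Z\cdot\nabla_ZJ\\&\le-4c|\psi|^2+C\big(d|\eta||n|+|\psi||\eta|\big)\\&\le-4c|\psi|^2+C(|z|g+|\psi|)(g+|\psi|/\sqrt d)\\&\le-c|\psi|^2+C|z|^2g^2.\end{aligned}$$

If $g=0$, this forces $\psi=0$, and then $v=0$ by (10).

**Case 2: $s>K_1$.** We first show that $\|R\|\ge1/2$. In (a) this holds because $\|R\|^2\ge d-C$. In (b), suppose $\|R\|<1/2$. The bound $|U^\top z+dvZ|\lesssim|\psi|$ gives

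$$z\cdot Z\le-\frac1{2s}+\frac{C|\psi|}{\sqrt{ds}},\qquad|\eta|\lesssim\frac{|\psi|}d+\frac1{\sqrt{ds}}.$$

Then (3) and (7) give $\dot X/4\le-1/(2s)+C/(ds)<0$, a contradiction.

Now take the direction $\partial U=R$, $\partial Z=-R^\top z/(dv)$. It has length at most $2\|R\|$ and does not change $U^\top z+d\eta$. Hence $|\partial\psi|\lesssim|z|\|R\|/\sqrt d$. Differentiating (2) and dividing by $\|R\|$ gives

$$|v|\|R\|\le2g+\frac{C|z|}{\sqrt d}+\frac{C|z|^2}{d|v|}\le2g+\frac{C|v|}{\sqrt{K_1}}.$$

This $C$ does not depend on $K_1$ or $K$. Fix $K_1$ so that $C/\sqrt{K_1}\le1/4$. Then

$$g^2\gtrsim v^2\|R\|^2\gtrsim v^2(1+E).$$

In (a) this gives $g^2\gtrsim dv^2\ge|z|^2$, which contradicts $|z|g<1$. In (b) we are done if $v^2\ge1/(12\rho)$. Otherwise $\|R\|\ge\sqrt d/2$, so $\sqrt d|v|\lesssim g$, and (8) gives (9). ∎

### 4.2. Proof of Theorem 4.1

Rescaling by $\sqrt\gamma$ changes only the constant in (5). We first show that $|z|^2\le c_1d/\rho$ for all time. As long as this holds, conservation of $\kappa$ gives the last inequality in (6).

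Consider an excursion of $|z|^2$ above the level $|p_0|^2+\sqrt d$. By Lemma 3.2, $|p|$ cannot increase while $G\le0$. Since $G$ is nondecreasing, it is positive throughout the excursion, and (6) holds there.

While $G\le K$, the quantity $W=|z|^2-|Z|^2+C_1\sqrt d\ge|z|^2$ satisfies $\dot W\le CW\dot G$ by part (a). It therefore grows by a factor of at most $e^{CK}$. Afterwards, part (b) bounds the total increase of $X$ by

$$C\int_K^{d/2}\Big(\frac\rho G+\frac{\sqrt d}{G^2}+\frac\rho{1+d/2-G}\Big)\,dG\lesssim\rho\log d+\sqrt d.$$

Thus $|z|^2\lesssim|p_0|^2+\sqrt d+\rho\log d$. Condition (5) also implies $\rho\sqrt d\le\sqrt{c_0}\,d$. For small $c_0$ we obtain $|z|^2\le c_1d/(2\rho)$, so the assumed bound never fails.

By Lemma 3.2 the trajectory converges to a critical point, at which $G\ge0$. There are three possibilities.

- Suppose $z\ne0$. A scaling $(\alpha p,M/\alpha)$ with $\alpha\ge1$ moves the limit to a critical point satisfying (6). Part (b) excludes $G\ge K$, and part (a) gives $v=0$ and $\psi=0$. Stationarity in $Z$ gives $Z=z/|z|^2$. By Lemma 3.3 the limit is a strict saddle.
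- If $p=0$, the limit is again a strict saddle.
- If $z=0$ and $v\ne0$, then $Q$ is a positive multiple of $v^2|Z|^2$. Stationarity in $M$ gives $Z=0$ and $vU=I$, a global minimizer.

The first two possibilities occur only for a null set of initial points. ∎

## 5. Analysis of the Flow Above the Threshold

**Theorem 5.1.** *Let the initial weights be independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma\ge d^{-1/4}(\log d)^7$. There is a finite $N_0(d,\sigma)$ such that, for every $N\ge N_0$, the flow enters $\mathcal T$ with probability $1-o(1)$, uniformly in $\sigma$ and $N$. On this event it converges to a critical point with*

$$L-L_*\ge c\,d/\sqrt N.$$

We prove entry into $\mathcal T$ for $N=\infty$, and pass to finite $N$ at the end. The idea is that $zZ^\top$ learns one direction of the task before $vU$ learns the others, and keeps that direction throughout the descent.

### 5.1. The Rescaled System

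Put $\ell=\log d$, $D=d+1$ and $\nu=(d\sigma^2)^{-2}$. The hypothesis says $\nu d\le\ell^{-28}$. Replace $(p,M,t)$ by $(\nu^{-1/4}p,\nu^{1/4}M,\nu^{1/2}t)$. This preserves $E$ and $\mathcal T$. The initial entries of $M$ and $\sqrt\nu\,p$ are now $\mathcal N(0,1/d)$. With $P=\|U\|^2-|Z|^2$ and $n=U^\top z+DvZ$, the flow is

$$\begin{aligned}\dot U&=vR-zn^\top,&\qquad\dot Z&=z-|z|^2Z-Dvn+v^2Z,\\ \nu\dot z&=Z-|Z|^2z-Un,&\nu\dot v&=T-vP-D\,n\cdot Z.\end{aligned} \tag{11}$$

In this section $g^2=\dot G=\|\dot M\|^2+\nu|\dot p|^2$ and $\lambda=\|M\|_{\rm op}$. When $z\ne0$ and $P>0$, define

$$r=\hat z-|z|Z,\qquad a=v\sqrt P,\qquad f=\frac{T-vP}{\sqrt P},\qquad e=\tfrac12\big(|r|^2+|n|^2+f^2\big).$$

The residual $r$ vanishes when $zZ^\top$ is the projection onto $z$. By (2),

$$G=\tfrac12+af+\tfrac12a^2-\tfrac12|r|^2-\tfrac12|n|^2=\tfrac12-e+\frac{T^2}{2P},\qquad\frac{T^2}P=(a+f)^2. \tag{12}$$

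Put $\mu=Dv\,n\cdot Z=af-\nu v\dot v$. From (11),

$$\nu z\cdot\dot z=z\cdot Z-y^2-|n|^2+\mu,\qquad Z\cdot\dot Z=z\cdot Z-y^2-\mu+v^2|Z|^2. \tag{13}$$

Hence $Y=\nu|z|^2+2\nu v^2-|Z|^2$ satisfies

$$\dot Y=4af-2|n|^2-2v^2|Z|^2. \tag{14}$$

Our approximate Lyapunov function is

$$H=G-\frac{T^2}{2d}+\frac Y4.$$

By the conservation law and Chebyshev's inequality, with probability $1-o(1)$,

$$\big|\|M\|^2-\nu|p|^2-d\big|\le\ell\quad\text{for all }t. \tag{15}$$

We work on this event.

### 5.2. The Initial Collapse

**Lemma 5.2.** *There is an absolute constant $\delta>0$ such that, with probability $1-o(1)$, there is a time $t_1$ at which*

$$\lambda\le5,\qquad|p|\lesssim1,\qquad|T|\le\sqrt d,\qquad0<G\le1,\qquad H\ge4\delta.$$

*Proof.* In this proof $o(1)$ means convergence in probability. Use the time $\tau=t/\nu$ and the variables $\zeta=\sqrt\nu z$ and $b=\sqrt\nu Dv$. While $\lambda$ and $|\zeta|$ are bounded, (11) agrees up to errors of norm $O(\sqrt\nu+|b|+b^2)$ with

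$$U'=-\zeta\zeta^\top U,\qquad Z'=-|\zeta|^2Z,\qquad\zeta'=-|Z|^2\zeta-UU^\top\zeta. \tag{16}$$

The remaining equation is

$$b'=-(P+D^2|Z|^2)\,b-D^2\zeta^\top UZ+\sqrt\nu DT. \tag{17}$$

*The solution of (16).* The norms $\|U\|_{\rm op}$, $|Z|$ and $|\zeta|$ are nonincreasing. With probability $1-o(1)$, initially $\|U\|_{\rm op}\le3$, and $|Z|$, $|\zeta|$ and $|U^\top\zeta|$ are all $1+o(1)$. The velocities are bounded, and

$$(|Z|^2)'=-2|\zeta|^2|Z|^2,\qquad(|Z|^2-|\zeta|^2)'=2|U^\top\zeta|^2.$$

So there is an absolute $\theta>0$ such that $|Z|^2\ge2\theta$ always, and $|Z|^2\le1-2\theta$ for $\tau\ge1$. In particular $|\zeta|\le2\exp(-2\theta\tau)$. Fix a small absolute $\epsilon>0$, and a constant $\tau_0\ge1$ at which this bound is at most $\epsilon/2$.

The direction $\hat Z$ is constant, uniformly distributed, and independent of the path $(U,\zeta,|Z|)$. Hence $\zeta^\top UZ=o(1)$ at each time, and uniformly on $[0,\tau_0]$ by the Lipschitz bound. For the same reason, $|U^\top\hat Z|^2=\|U\|^2/d+o(1)=1+o(1)$ at $\tau_0$. Also $T=o(\sqrt d)$ there, since $T(0)$ is standard normal and $T'$ is bounded.

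*Comparison.* Let $\Delta(\tau)$ be the largest distance, up to time $\tau$, between the true $(U,Z,\zeta)$ and this solution. While $\Delta$ is small, (17) gives

$$|b(\tau)|\le|b(0)|\exp(-\theta D^2\tau)+C\Delta(\tau)+o(1).$$

With probability $1-o(1)$ we have $|b(0)|\le d^{2/3}$. Therefore $\Delta(\tau)\le C\int_0^\tau\Delta+o(1)$. Gronwall's inequality gives $\Delta(\tau_0)+|b(\tau_0)|=o(1)$. At $\tau_0$, the true solution thus satisfies

$$\theta\le|Z|^2\le1-\theta,\qquad|U^\top\hat Z|=1+o(1),\qquad T=o(\sqrt d),\qquad-\nu G\le C\epsilon^2.$$

*Relaxation of $p$.* Let $M_*$ and $Z_*$ be the values at $\tau_0$. For $\|M-M_*\|\le\sqrt\epsilon$, the Hessian of $E$ in $p$ is at least $\min(P,|Z|^2)I\ge\frac\theta2I$. Taking $v=0$ and $z$ parallel to $Z$ shows, for small $\epsilon$, that

$$\max_pG\ge\frac{|Z|^2}{2(|Z|^2+|U^\top\hat Z|^2)}\ge G_1:=\frac{|Z_*|^2}{4-\theta},$$

with a fixed positive margin in the second inequality. Strong convexity gives $g^2\ge\theta\nu^{-1}(\max_pG-G)$. Until $G$ reaches $G_1$, the matrix $M$ therefore travels at most $\int dG/g\lesssim\epsilon$. It stays in the ball, and $G\ge G_1$ holds at a first finite time $t_1\ge\nu\tau_0$.

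At $t_1$ we have $\lambda\le5$ and $|T|\lesssim\epsilon\sqrt d$. By (12), $G\le1$ and $e\le1$, which gives $|p|\lesssim1$. Finally,

$$H\ge G_1-\tfrac14|Z_*|^2-C\epsilon\ge\theta^2/16-C\epsilon.$$

Take $\delta=\theta^2/80$. ∎

### 5.3. Pointwise Estimates

Call a state *regular* if $e\le\frac12-\delta$, $\nu|p|^2\le1$ and $\lambda\le\ell$. At a regular state, (15) gives $P=d+O(\ell^2)$ and $\lambda\ge1/2$. Also $|n|,|f|\le1$ and $|v|,|T/P|\le2$. Since $|y-1|\le|r|\le\sqrt{1-2\delta}$, we have $y\asymp1$. Put

$$h^2=|z|^2|n|^2+|\dot Z|^2+\nu|\dot p|^2,\qquad\bar h=h+v^2|Z|,\qquad\chi^2=|Z|^2+\nu|p|^2.$$

**Lemma 5.3.** *At regular states,*

$$|n|\lesssim|Z|h,\qquad d|v||Z|^2\lesssim\lambda,\qquad|r|\lesssim\lambda\bar h, \tag{18}$$

$$|f|\lesssim(1+\sqrt d|Z|^2)h,\qquad|af|+|\mu|+|n|^2\lesssim\chi\bar h, \tag{19}$$

*and, at almost every such time,*

$$\dot\lambda\le|v|(1-|v|\lambda)+C(\sqrt e+\chi^2)/\lambda. \tag{20}$$

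*If the state is regular on $[t_1,t]$, then*

$$\big(\nu|p(t)|^2\big)^2\lesssim\nu d\Big(1+\int_{t_1}^t(v^2+h^2)\Big). \tag{21}$$

*Proof.* The bounds (18) follow from $y\asymp1$, from $D|v||Z|\le|n|+\lambda|z|$, and from $|z|r=\dot Z+Dvn-v^2Z$. The first bound in (19) follows from $\sqrt Pf=\nu\dot v+Dn\cdot Z$. The second follows from (14), since $|\dot Y|$, $|\nu v\dot v|$ and $|n|^2$ are all $O(\chi h)$.

For a fixed unit vector $u$, (11) gives

$$\tfrac12\tfrac d{dt}|Mu|^2=v\,u^\top Uu-v^2|Mu|^2-(n\cdot u)^2+|z|(Z\cdot u)(r\cdot u)+2v^2(Z\cdot u)^2.$$

Taking a top right singular vector of $M$ proves (20).

For (21), let $Y_0=\nu|z|^2-|Z|^2$. By (13), $\dot Y_0\le4\mu\lesssim d|v|h/|z|^2$. Since $Y_0\le\nu|z|^2$, we get $\frac d{dt}(Y_0)_+^2\lesssim\nu d(v^2+h^2)$. Finally, $y\le2$ implies $\nu|z|^2\le(Y_0)_++2\sqrt\nu$, and $\nu v^2\le4\nu$. ∎

### 5.4. Passage Near the Saddle Points

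The saddles of the second kind in Lemma 3.3 lie at the level $G=1/2$. We show that the trajectory passes this level along a path of bounded length, however long the passage takes.

**Lemma 5.4.** *Almost surely on the event of Lemma 5.2, there is a time $t_2>t_1$ with $G(t_2)=2$. On $[t_1,t_2]$ the state is regular, $\lambda\lesssim1$ and $e\le\frac12-3\delta$. Moreover $\int_{t_1}^{t_2}(v^2+h^2)\lesssim1$.*

*Proof.* Whenever $|T|\lesssim\sqrt d$, $\lambda\le\ell$ and $\nu|p|^2=o(1)$, (12) gives

$$H=\tfrac12-e-\tfrac14|Z|^2+o(1). \tag{22}$$

In particular the state at $t_1$ is regular. Consider the maximal interval starting at $t_1$ on which the state is regular, $G\le2$ and $H\ge2\delta$. There $|a|\lesssim1$ and $|T|\lesssim\sqrt d$ by (12). Thus $\|R\|^2=d+O(1)$ and $\|R\|_{\rm op}\le2$. Expanding $\|\dot U\|^2$ gives

$$g^2=a^2+h^2+O(d^{-1/2})|a|(|a|+h),\qquad\text{so}\quad|a|+\bar h\asymp g. \tag{23}$$

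*Bounded length.* Put $\omega=G-\frac12$. By (12) and (18),

$$|\omega|\lesssim(\lambda g)^2+|af|.$$

If $\sqrt d|Z|^2\le1$, then (19) gives $|af|\lesssim g^2$. Otherwise $\nu|p|^2\lesssim\nu d|Z|^2$, so $\chi\lesssim|Z|$. In that case (18) and (19) give

$$|af|\lesssim\sqrt d\,(\lambda g)^2,\qquad|af|^3\le|a||af|^2\lesssim|a||Z|^2g^2\lesssim(\lambda g)^2/\sqrt d.$$

In all cases,

$$\frac1{\lambda g}\lesssim|\omega|^{-1/2}+\min\big(d^{1/4}|\omega|^{-1/2},\ d^{-1/4}|\omega|^{-3/2}\big).$$

The integral of the right side over $|\omega|\le2$ is $O(1)$, as one sees by splitting at $|\omega|=d^{-1/2}$. Since $\dot\omega=g^2$, we obtain $\int g/\lambda\,dt\lesssim1$. As $|\dot\lambda|\le g$, it follows that

$$\lambda\lesssim1,\qquad\int g\,dt\lesssim1. \tag{24}$$

Also $\int(v^2+h^2)\lesssim\int g^2\le2$. By (21), $\nu|p|^2=o(1)$, so (22) holds throughout the interval.

*Near monotonicity of $H$.* Using $\dot T=v(d-vT)-z\cdot n$, (14) and (23), we find

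$$\begin{aligned}\dot H&=g^2-a^2-\tfrac12|n|^2+\frac{v^2T^2+T\,z\cdot n}d-\tfrac12v^2|Z|^2\\&=h^2-\tfrac12|n|^2+O(d^{-1/2})g.\end{aligned}$$

We claim that $h^2\ge\frac12|n|^2$. This is clear if $|z|\ge1$ or $h\ge1$. Otherwise $|Z|\asymp1$, so $a=o(1)$ by (18). Also $|\nu\dot p|\le\sqrt\nu$, so $\mu=o(1)$. The identities (13) become

$$z\cdot Z=y^2+|n|^2+o(1),\qquad Z\cdot\dot Z=|n|^2+o(1).$$

The first of these and (22) give

$$y^2+|n|^2+o(1)=1-|r|^2-|n|^2\ge1-2e\ge\tfrac12|Z|^2+3\delta.$$

The second then gives

$$|Z|^2h^2\ge y^2|n|^2+(Z\cdot\dot Z)^2\ge|n|^2\big(y^2+|n|^2-o(1)\big)\ge\tfrac12|Z|^2|n|^2,$$

which proves the claim.

By (24), $H\ge4\delta-o(1)$, and so $e\le\frac12-3\delta$. The interval can therefore end only at $G=2$. If it never ends, then by (24) the trajectory converges to a critical point. At that point $v=0$ and $n=r=0$, by (18) and (23). It is a strict saddle by Lemma 3.3, so this has probability zero. ∎

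### 5.5. Descent into the Trapping Region

Consider times in $[t_2,t_2+\ell^2]$, for as long as the state remains regular. Since $G\ge2$, (12), (18) and (19) give

$$dv^2\asymp a^2\asymp G,\qquad|Z|^2\lesssim\ell/\sqrt d,\qquad|f|\lesssim\chi\bar h,\qquad e\lesssim\lambda^2\bar h^2. \tag{25}$$

Put $\bar v=T/P$, $B=vR$ and $\bar B=\bar v(I-\bar vU)$. Differentiating $e=\frac12-G+T^2/(2P)$ gives

$$\dot e=-h^2+z^\top Bn+\langle\bar B-B,\,B-zn^\top\rangle+\bar v^2Z\cdot\dot Z.$$

Here $z^\top Bn=v\,z\cdot n-v^2(|n|^2-\mu)$ and $\|B\|\lesssim|a|$. The matrix $\bar B-B=fP^{-1/2}(I-(v+\bar v)U)$ has Frobenius norm $O(|f|)$ and operator norm $O(\ell/\sqrt d)$. By (19),

$$\dot e\le-h^2+v\,z\cdot n+C(\chi+\ell/\sqrt d)\,\bar h.$$

In particular $\dot e\le-h^2/2+C$, so $\int h^2\lesssim\ell^2$. Then (21) gives $\nu|p|^2\lesssim\ell^{-13}$. Consequently

$$\chi\le\ell^{-6},\qquad\dot e\le-h^2+v\,z\cdot n+C\ell^{-6}(h+\ell^{-6}). \tag{26}$$

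**Lemma 5.5.** *The state stays regular up to a time $t_3\le t_2+C\log\ell$ at which $e\le\ell^{-3}$, $\lambda\lesssim1$ and $E>1/4$.*

*Proof.* We have $\dot G\le2\|B\|^2+2h^2\lesssim G+h^2$. For $t\le t_2+\sqrt\ell$, this gives $G\lesssim\ell^2\exp(C\sqrt\ell)$. Hence $v^2\le d^{-1/2}$ and $E>1/4$. While also $e\ge\ell^{-3}$, (20), (25) and (26) imply

$$\dot e\le-ce/\lambda^2,\qquad\tfrac d{dt}\log\lambda\lesssim\sqrt e/\lambda^2\lesssim-\tfrac d{dt}\sqrt e.$$

So $\lambda$ stays bounded, regularity persists, and $e$ decays exponentially until it is at most $\ell^{-3}$. ∎

**Lemma 5.6.** *After $t_3$, the trajectory reaches a point of $\mathcal T$ with $E=1/4$.*

*Proof.* Consider the maximal interval starting at $t_3$ on which the state is regular, $t\le t_2+\ell^2$, $e\le\ell^{-5/2}$ and $E\ge1/4$. Put $s=Dv^2/|z|^2$ and $\tilde r=Dvn/|z|$. Since $1/|z|\lesssim\chi$, (11) gives

$$\tilde r=r+O\big(\chi(1+|\dot Z|)\big),\qquad|z||n|=|v||\tilde r|/s. \tag{27}$$

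Also $R^\top\hat z=(1+s)\hat z-sr-vn/|z|$. Together with (2), this gives

$$|R^\top\hat z|=(1+s)(1+o(1)),\qquad E=\tfrac12\|R\|^2-\tfrac12+o(1). \tag{28}$$

*The loss falls.* We claim that $g^2\gtrsim v^2E$. Recall that $vR=\dot U+zn^\top$.

If $s\ge1/10$, then (27) gives $|v|\|R\|\le g+o(1)|v|(1+g)$. Since $\|R\|\ge1$, the claim follows from (28).

If $s<1/10$, let $\Pi$ project onto $z^\perp$. Then $|v|\|\Pi R\|\le g$, and (28) gives $E\le g^2/(2v^2)+1/8$. The claim follows because $E\ge1/4$.

By (25), $\dot G\gtrsim GE/d$. As $G+E=d/2$, the interval has length $O(\ell)$, and

$$\int g\,dt=\int\frac{dG}g\lesssim\sqrt d\int_0^{d/2}\frac{dG}{\sqrt{G(d/2-G)}}=\pi\sqrt d.$$

*The operator norm stays bounded.* We have $\sqrt d(1-|v|\lambda)\le\|R\|\lesssim\sqrt E\lesssim g/|v|$. Thus (20) gives

$$\dot\lambda+|v|(|v|\lambda-1)_+\lesssim g/\sqrt d+\ell^{-5/4}.$$

Integrating,

$$\lambda\lesssim1,\qquad\int|v|(|v|\lambda-1)_+\,dt\lesssim1. \tag{29}$$

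*The residual stays small.* Consider a time at which $e\ge\ell^{-3}$ and $\dot e\ge0$. By (26), $h\lesssim1$. Hence $|n|+|f|+|\mu|\lesssim\ell^{-6}$ and $|\tilde r|\asymp|r|\asymp\sqrt e$. By (27), $|z|^2/D=v^2/s\lesssim\ell^{3/2}$. Writing $z=|z|r+|z|^2Z$, we find

$$v\,z\cdot n=v|z|\,r\cdot n+|z|^2\mu/D=s|z|^2|n|^2+O(\ell^{-9/2}).$$

So (26) and (27) give

$$\dot e\le(s-1)\,v^2|\tilde r|^2/s^2+C\ell^{-9/2}.$$

The definition of $n$ gives $sy\le|v|\lambda+C\chi$, and $y\ge1-|r|$. Hence $(s-1)_+\lesssim(|v|\lambda-1)_++\ell^{-5/4}$. It follows that, whenever $e\ge\ell^{-3}$,

$$\tfrac d{dt}\log e\lesssim|v|(|v|\lambda-1)_++\ell^{-5/4}.$$

By (29) the right side has a bounded integral, so $e\lesssim\ell^{-3}$ throughout.

All conditions defining the interval therefore hold strictly, except possibly $E\ge1/4$. The interval is finite, so it ends at $E=1/4$. There (28) gives $(1+s)^2\le3/2+o(1)$. Thus $s<1$, and the state lies in $\mathcal T$. ∎

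### 5.6. Proof of Theorem 5.1

By Lemmas 5.2–5.6, the $N=\infty$ trajectory enters $\mathcal T$ in finite time with probability $1-o(1)$. This is uniform in $\sigma$, since we used only $\nu d\le\ell^{-28}$.

Fix $d$, $\sigma$ and an initial point in this event. As $N\to\infty$, we have $\gamma\to1$, and $E$ and its gradient converge locally uniformly. The inequalities defining $\mathcal T$ are strict. By continuous dependence, the trajectory with context length $N$ enters its own region $\mathcal T$ for all sufficiently large $N$. By Fatou's lemma, there is an $N_0(d,\sigma)$ beyond which the probability of entry is at most $1/d$ below that for $N=\infty$. Lemmas 3.2 and 3.4 complete the proof. ∎

## 6. Conclusions

For isotropic inputs in high dimension, gradient flow trains the full linear attention layer to its optimum from standard random initialization. For $\sigma=d^{-\alpha}$ and sufficiently long contexts, the probability of success tends to one if $\alpha>1/4$ and to zero if $\alpha<1/4$. The transition is caused by the blocks $z$ and $Z$, although both vanish at every global minimizer.

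We have not determined the behavior inside the logarithmic window between the two theorems, and our proof gives no explicit bound on $N_0$. Isotropy enters through the cancellation that bounds $J$ from below in (3), so general covariances need a further argument.

## Appendix. Calculation of the Loss

We prove Lemma 3.1. Put $\varepsilon=1/N$, $\xi=U^\top z$ and $U_s=(U+U^\top)/2$. We begin in the original weights.

The parts of $\hat y-w\cdot x_q$ that are odd and even in $w$ are orthogonal. The odd part is $w^\top(SA-I)x_q$. Since $\mathbb ES^2=\gamma I$, its second moment is $\gamma\|A\|^2-2\operatorname{Tr}A+d$. The even part is

$$\big(U^\top Sz+(w^\top Sw)\eta\big)\cdot x_q+\varepsilon(z\cdot x_q)\,x_q^\top Ux_q.$$

The cubic $(z\cdot x_q)\,x_q^\top Ux_q$ is the sum of $k\cdot x_q$ and a degree-three Hermite component with second moment $m_3=2|z|^2\|U_s\|^2+4|U_sz|^2$. Gaussian fourth moments give

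$$\operatorname{Cov}(Sz)=\varepsilon(|z|^2I+zz^\top),\qquad\operatorname{Cov}(Sz,w^\top Sw)=2\varepsilon z,$$

$$\operatorname{Var}(w^\top Sw)=2d\big(1+(d+2)\varepsilon\big).$$

After the rescaling, the first form in (2) therefore holds with

$$\begin{aligned}2\gamma Q={}&|\xi+d\eta+\varepsilon k|^2+\|\Omega\|^2+\varepsilon|\xi|^2+4\varepsilon\,\xi\cdot\eta\\&+2d\big(1+(d+2)\varepsilon\big)|\eta|^2+\varepsilon^2m_3.\end{aligned}$$

For $d=1$ this recovers the four coefficients of the loss in [1, Section 5].

Since $|\xi|^2+4\xi\cdot\eta\ge-4|\eta|^2$, we have

$$2\gamma Q\ge|\xi+d\eta+\varepsilon k|^2+\|\Omega\|^2+2d|\eta|^2,$$

which is the first bound in (3).

Expanding $\|I-A\|^2$ gives the second form in (2), with $J=Q+\xi\cdot\eta$. Put $\beta=\gamma+2\varepsilon$. When we complete the square, the terms of order $d|\eta|^2$ cancel:

$$2\gamma J=|n|^2+\|\Omega\|^2+\varepsilon|\xi|^2+\varepsilon^2m_3-2\beta\varepsilon\,k\cdot\eta-(\beta^2+2d\varepsilon)|\eta|^2.$$

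Finally, $\varepsilon|\xi|^2\le\|\Omega\|^2$, $\varepsilon m_3\le6\|\Omega\|^2$, $\varepsilon|k|\le3\|\Omega\|$ and $d\varepsilon\le1$. These give the remaining bounds, and setting $\varepsilon=0$ gives the limit. ∎
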